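# Swarm-based optimization with jumps and no noise: critical frequency and ill-conditioned problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The swarm-based algorithm with velocity jumps of Borghi, Im and Pareschi has two sources of randomness: the noise added to the velocities and the times at which they jump. We ask what the jump times achieve alone. Without noise the dynamics is affine invariant, and it has a critical jump frequency that depends neither on the objective nor on the dimension. We prove that at this frequency, in fixed dimension, the particle system driven by its best particle minimizes every convex quadratic of condition number $\kappa$ to accuracy $\varepsilon$ with a number of particles and of iterations polynomial in $\log(\kappa/\varepsilon)$. The same holds whenever the Hessian is uniformly comparable to a fixed matrix. The algorithm stores no matrix and no past positions, and the minimizer may lie far outside the initial swarm. In contrast, on a two-dimensional quadratic, anisotropic Consensus-Based Optimization (CBO) driven by its best particle needs at least $c\kappa^{1/8}$ evaluations.

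**Keywords:** swarm-based optimization, velocity jumps, affine invariance, condition number, stochastic particle systems

**MSC codes:** 65K10, 90C56, 65C35, 60G50

## 1 Introduction

Narrow valleys are a basic difficulty for gradient-free optimization. Particle Swarm Optimization (PSO) [1] and anisotropic Consensus-Based Optimization [2, 3] explore by perturbing each coordinate independently. This suits separable objectives [4], but experiments show that PSO deteriorates badly when an ill-conditioned problem is rotated [5]. Scalar random coefficients remove the dependence on the frame, at the price of trajectories that collapse to lines [6].

Borghi, Im and Pareschi [7] introduced a swarm in which every particle keeps its velocity for a random time and then redirects it, with noise, towards the consensus point. They derived a kinetic model of BGK type and proved convergence for frequent jumps and non-degenerate Gaussian noise. Noise is also essential in the mean-field analysis of CBO [8], and in recent long-time results for CBO [9, 10] and memoryless PSO [11]. These works treat non-convex objectives, but give no indication that a swarm can adapt to the shape of a valley.

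Such adaptation has been proved for methods that maintain a matrix for the purpose. Examples are variable metric random pursuit [12], the Hessian estimation evolution strategy [13], CMA-ES [14] and, at the mean-field level, consensus-based sampling [15]. Much less is known for methods that merely form affine combinations of a population. The Nelder–Mead method can fail on strictly convex functions [16], and it is noted in [13] that no conditioning-independent rate is known for it even on quadratics. Affine invariance alone does not settle the matter, since it only turns a narrow valley into a very flat initial swarm.

In this paper we switch off the noise in the algorithm of [7] and obtain the following results.

i) We identify a critical jump frequency, near which the swarm keeps all its past search directions available. This requires a number of particles only polynomial in the time horizon.

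ii) We deduce that, in fixed dimension, polylogarithmically many evaluations in $\kappa/\varepsilon$ suffice on convex quadratics and on functions comparable to them (Theorem 2.1). The proof deals directly with the finite particle system. We know of no earlier bound of this kind for a PSO- or CBO-type method without an explicit matrix.

iii) We prove a polynomial lower bound for anisotropic CBO. It also applies to the jump dynamics with any positive noise, unless the best value first deteriorates by a factor of order $\sqrt\kappa$ (Theorem 5.1).

Several ingredients have precedents. That swarms work best near a vanishing Lyapunov exponent was proposed, and supported numerically, by Herrmann, Erskine and Joyce [17]. A noise-free flight is a homothety about another particle, like the stretch move of [18]. Reusing past displacements as search directions goes back to Hooke and Jeeves [19] and Powell [20], and counting new directions by growth of volume is familiar from barycentric spanners [21].

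Section 2 presents the model and the main theorem. Section 3 shows how directions are stored, and Section 4 proves convergence. The lower bound is in Section 5, and Section 6 discusses the limitations of the results.

## 2 Noise-free swarm with jumps and critical frequency

### 2.1 The particle system

Let $\mathcal F:\mathbb R^d\to\mathbb R$ be the objective. For $i=1,\dots,N$, the algorithm of [7] reads

$$
X^i_{k+1}=X^i_k+\Delta t\,V^i_{k+1},\qquad
V^i_{k+1}=\begin{cases}V^i_k&\text{if }\beta^i_k=0,\\ \lambda(m_k-X^i_k)+\sigma(m_k-X^i_k)\odot\xi^i_k&\text{if }\beta^i_k=1.\end{cases}\tag{2.1}
$$

The $\beta^i_k$ are independent Bernoulli variables with parameter $p=1-e^{-\nu\Delta t}$, where $\nu$ is the jump frequency, and the $\xi^i_k$ are independent noise vectors. The consensus point $m_k$ is the average of the $X^i_k$ with weights proportional to $e^{-\alpha\mathcal F(X^i_k)}$. For $\alpha=\infty$ it is the position of the currently best particle, the *leader*, with ties broken by index. The leader may still be moving, so $\mathcal F(m_k)$ need not decrease.

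Throughout, the $X_0^i$ are independent and uniform on a cube $x_0+[-R,R]^d$, and $V^i_0=0$. We write $h=\lambda\Delta t$. Until Section 5 we assume

$$\sigma=0,\qquad h\in(0,1),\qquad 1/h\notin\mathbb N .$$

### 2.2 The critical jump frequency

If a particle jumps at step $s$ and keeps its velocity for $j$ steps, then

$$X_{s+j}-m_s=(1-jh)(X_s-m_s).\tag{2.2}$$

We call this a *flight* $(s,s+j)$ of length $j$. Short flights contract the distance to $m_s$, while long ones overshoot and expand it. The mean logarithmic effect of a flight is

$$\Lambda(p)=\sum_{j\ge1}p(1-p)^{j-1}\log|1-jh| .$$

**Lemma 2.1.** *The function $\Lambda$ has exactly one zero $p_c=p_c(h)$ in $(0,1)$.*

*Proof.* Up to a positive factor, $\Lambda(p)$ equals $\sum_j(1-p)^{j-2/h}\log|1-jh|$. Since $\log|1-jh|$ has the sign of $j-2/h$, this sum is strictly decreasing in $p$. It tends to $+\infty$ as $p\to0$ and to $-\infty$ as $p\to1$. ∎

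**Remark 2.1.** For exponential holding times, the analogue of $\Lambda=0$ is $\int_0^\infty e^{-\nu t}\log|1-\lambda t|\,dt=0$. This amounts to $\operatorname{Ei}(\nu/\lambda)=0$, so that $\nu\approx0.3725\,\lambda$. The critical regime is thus one of rare jumps, whereas the analysis in [7] takes $\nu$ large compared with $\lambda$.

### 2.3 Assumptions and main results

**Assumption 2.1.** The objective is of class $C^2$, and there are a positive definite matrix $H$ and a number $\chi\ge1$ such that

$$H\preceq\nabla^2\mathcal F(x)\preceq\chi H\qquad\text{for all }x\in\mathbb R^d.$$

We denote by $x^*$ the minimizer and by $\kappa$ the condition number of $H$. Every strictly convex quadratic satisfies the assumption with $\chi=1$.

**Theorem 2.1 (Main convergence theorem).** *Let $\sigma=0$, $\alpha=\infty$, and let Assumption 2.1 hold. There are constants $q=q(h)$ and $B_0=B_0(h,d,\chi)$ with the following property. Let $\varepsilon>0$, and let $B$ be an integer such that*

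$$B\ge\max\Big\{B_0,\ \log\kappa,\ \log\frac{|x_0-x^*|}{R},\ \log\frac R\varepsilon\Big\}.$$

*If $|p-p_c|\le B^{-5/2}$ and $N\ge B^q$, then at step $T=B^5$*

$$\mathbb P\big(|m_T-x^*|\le\varepsilon\big)\ge1-e^{-B}.$$

The choice $p=p_c$ is admissible for all problems. Since only the identity of the leader is used, the theorem also covers every strictly increasing transformation of $\mathcal F$.

**Corollary 2.1.** *With all other data as in Theorem 2.1, we have $\mathbb P(|m_T-x^*|\le2\varepsilon)\ge1-2e^{-B}$ for all sufficiently large finite $\alpha$.*

## 3 Storage of search directions in the swarm

A particle that passes close to the leader picks up the leader's recent displacement. At the critical frequency it may then travel far away, where its direction is hardly disturbed, and return at a prescribed time and distance. We show that this has only polynomially small probability. At every step, therefore, some particle performs a line search along each sufficiently old direction.

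### 3.1 Notations and preliminaries

The dynamics commutes with invertible affine maps, and is unchanged if $\mathcal F$ is shifted or multiplied by a positive constant. We scale $\mathcal F$ so that $R^2\lambda_{\min}(H)=1$ and change variables by $x\mapsto H^{1/2}(x-x^*)$. We may then assume

$$I\preceq\nabla^2\mathcal F\preceq\chi I,\qquad x^*=0,\qquad\mathcal F(0)=0,\qquad X^i_0=x_0+SU^i,$$

where $I\preceq S\preceq e^BI$, $|x_0|\le e^{3B/2}$ and $U^i$ is uniform on $[-1,1]^d$. It suffices to prove $|m_T|\le e^{-B}$. The function $\phi=\sqrt{\mathcal F}$ is $\sqrt\chi$-Lipschitz and satisfies $|x|/\sqrt2\le\phi(x)\le|\nabla\mathcal F(x)|$.

Constants $c,C>0$ depend only on $h$ and $\chi$. All inequalities are asserted for $B\ge B_0(h,d,\chi)$. We set

$$\gamma=T^{-1/2},\qquad W=\lceil20B/\gamma\rceil,\qquad J=\lceil3/h\rceil,\qquad\varrho=2^{-1/J}.$$

Let $\ell$ be the least integer with $\max\{1-h,1/2\}^\ell\le T^{-7}/2$. Let $L=\lceil C_L\log T\rceil$, with $C_L=C_L(h)$ so large that $\varrho^{L/2}\le T^{-5}$ and $T(1-p)^L\le0.01$. Note that $1-Jh\le-2$ and $e^{2\gamma(L+J\ell)}\le2$.

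We measure positions relative to the trajectory of a fictitious particle that jumps at every step:

$$z_0=x_0,\qquad z_{k+1}=z_k+hu_k,\qquad u_k=m_k-z_k .$$

We also put

$$g_k=\nabla\mathcal F(z_k),\qquad a_k=|g_k\cdot u_k|+|u_k|^2,$$

so that $a_k$ measures the activity of the leader. By convexity and smoothness,

$$-a_k\le\mathcal F(m_k)-\mathcal F(z_k)\le\chi a_k,\qquad\mathcal F(z_{k+1})\ge\mathcal F(z_k)-a_k.\tag{3.1}$$

For a given particle let $Y_k=X_k-z_k$. By (2.2), a flight $(s,r)$ gives $Y_r=(1-(r-s)h)Y_s+\delta_{s,r}$, where

$$\delta_{s,r}=(r-s)hu_s-(z_r-z_s)=h\sum_{i=s}^{r-1}(u_s-u_i).\tag{3.2}$$

In particular, $\delta_{s,s}=\delta_{s,s+1}=0$.

A *word* is a sequence $(j_1,\dots,j_M)$ of integers in $[1,L]$. Its *duration* is $n=\sum j_i$. A particle *follows* the word if its jumps before step $n$ occur exactly at $0,j_1,\dots,j_1+\dots+j_{M-1}$. The probability of this is $p^M(1-p)^{n-M}$, which we call the *weight* of the word. Weights multiply under concatenation and are invariant under permutation of the flights.

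For flight endpoints $r\le t$, let $\Pi_{r,t}$ be the product of the factors $1-j_ih$ over the flights between $r$ and $t$. A particle that follows a word of duration $t$ satisfies

$$Y_t=\Pi_{0,t}Y_0+\sum_{\text{flights }(s,r)}\Pi_{r,t}\,\delta_{s,r}.\tag{3.3}$$

This identity holds pathwise, whatever the influence of the particle on the consensus point.

### 3.2 Jump histories present in the swarm

A word of duration $n$ is *rising* if $|\Pi_{0,r}|\ge e^{2\gamma r}$ at all flight endpoints $r$, including $0$ and $n$. It is *falling* if $|\Pi_{r,n}|\le e^{-2\gamma(n-r)}$ at all of them. The next lemma is the only place where criticality is used.

**Lemma 3.1.** *There are $D,n_0>0$, depending only on $h$, such that the following holds. Let $n_0\le n\le T$ and $|x|\le6\sqrt n$, fix a sign, and consider the words of duration $n$ with $\pm\Pi_{0,n}\in[e^x,e^{x+D}]$. If $x\ge2\gamma n$, the rising ones among them have total weight at least $T^{-2}$. If $x+D\le-2\gamma n$, the same is true of the falling ones.*

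*Proof.* Constants in this proof depend only on $h$. We first show that all the words under consideration have total weight at least $c/\sqrt n$.

Condition on $\beta_0=1$. Then $\log|\Pi_{0,n}|$ is a partial sum of at most $n$ i.i.d. variables of bounded variance and mean $\Lambda(p)=O(\gamma)$, plus a term $O(\log n)$ from the last, truncated flight. Since $\gamma n\le\sqrt n$, Kolmogorov's inequality gives $|\log|\Pi_{0,n}||\le C\sqrt n$ with probability at least $0.99$. Also with probability at least $0.99$, no flight is longer than $L$.

Call a slot $[iJ,(i+1)J]\subset[0,n-1]$ *free* if $\beta=1$ at both ends and $\beta$ is constant in its interior. A free slot consists of either one flight of length $J$ or $J$ flights of length one. Alternate slots are free independently, so the number $n'$ of free slots exceeds $cn$ with probability at least $0.99$.

Condition on the set of free slots and on all $\beta_k$ outside their interiors. The number $Z$ of free slots consisting of one flight is then binomial, with parameters $n'$ and some $\tilde p\in[c,1-c]$. Moreover,

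$$\Pi_{0,n}=\Pi'\,(-e^{D/2})^Z,\qquad D=2\log\frac{Jh-1}{(1-h)^J},$$

where $\Pi'$ is fixed by the conditioning. By Chebyshev's inequality, $|Z-n'\tilde p|\le5\sqrt n$ with probability at least $0.99$. Hence, with probability at least $0.96$, the conditioning data have $n'\ge cn$, no flight longer than $L$, and

$$\big|\log|\Pi'|+n'\tilde pD/2\big|\le C\sqrt n .$$

For such data, the required sign and size of $\Pi_{0,n}$ are produced by a value of $Z$ within $C\sqrt n$ of its mean. By the local de Moivre–Laplace theorem, this value has probability at least $c/\sqrt n$.

We conclude with the classical cycle argument [22]. If $x\ge2\gamma n$, the numbers $\log|1-j_ih|-2\gamma j_i$ have nonnegative sum. Rotating the word so that it starts just after a minimal partial sum makes it rising. Each word is a rotation of at most $n$ words, so the rising ones have weight at least $cn^{-3/2}\ge T^{-2}$. For falling words, apply the same argument backwards to $-\log|1-j_ih|-2\gamma j_i$. ∎

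A word of duration $n$ is *quiet* if it is falling and

$$|\Pi_{r,n}|\le T^{-7}e^{-2\gamma(n-r)}\quad\text{at the end $r$ of every flight of length at least two.}\tag{3.4}$$

A word made of unit flights is quiet, and so is a falling word followed by $\ell$ unit flights. We may assume $n_0\ge D^2$. Lemma 3.1 with $x=-2\gamma n-D$ then shows that the quiet words of any given duration in $[0,T]$ have weight at least $T^{-2}p^{\ell+n_0}$.

By a *pair* we mean integers $(s,r)$ with $0\le s\le r\le s+L$. Given a pair and a time $t\in[r+W,T]$, a *carrier* for $(s,r,t)$ is a word of duration $t$ obtained by concatenating:

1. a quiet word of duration $s$;
2. the flight $(s,r)$, omitted if $s=r$;
3. $\ell$ flights of length $J$;
4. a rising word;
5. a quiet word.

**Lemma 3.2.** *There is $q=q(h)$ such that, for $N\ge B^q$, the following event $\Omega_1$ has probability at least $1-e^{-B}/2$.*

*(a) For every $t\le T$, some particle follows a quiet word of duration $t$.*

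*(b) For every $(s,r,t)$ as above, every integer $|y|\le12B$, either sign and every $\omega\in\{-1,1\}^d$, some particle $i$ follows a carrier for $(s,r,t)$ with*

$$\pm\Pi_{r,t}\in[e^y,e^{y+2D}],\qquad\operatorname{sgn}(\Pi_{0,r})\,\omega\odot U^i\in[1/2,1]^d .$$

*Proof.* For (b), let $n=t-r-J\ell-\ell$, so that $\gamma n\ge19B$. Split it into $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$, and put

$$x_1=2\gamma n,\qquad x_2=y-x_1-\ell\log\big((Jh-1)(1-h)\big).$$

Then $x_1\ge2\gamma n_1$, $x_2+D\le-2\gamma n_2$ and $|x_i|\le3\gamma n\le6\sqrt{n_i}$. Lemma 3.1 provides rising words for $(n_1,x_1)$ and falling words for $(n_2,x_2)$, with signs of our choice. We use the former as part 4, and the latter followed by $\ell$ unit flights as part 5.

The resulting carriers have total weight at least $T^{-6}\min\{p,1-p\}^{n_0+L+(J+2)\ell}$. Given the word, the condition on $U^i$ has probability $4^{-d}$. Thus a given particle meets any one requirement in (a) or (b) with probability at least $T^{-q_0}$, where $q_0=q_0(h)$.

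The requirements involve only $U^i$ and $(\beta^i_k)_k$, which are independent across particles, and there are at most $T^4$ of them. If $N\ge T^{q_0+1}$, the failure probability is at most $T^4e^{-T}$. ∎

### 3.3 Line searches along past directions

The rest of this section is deterministic and takes place on $\Omega_1$. We first show that the swarm cannot lose much ground. Let

$$E^-_k=\max\Big\{e^{2B-\gamma k},\ \max_{i<k}e^{-\gamma(k-i)}|u_i|\Big\}.$$

**Lemma 3.3.** *For $0\le k\le t\le T$, both $\phi(m_t)$ and $\phi(z_t)$ are at most $2\max\{\phi(z_k),E_k^-\}$.*

*Proof.* For the particle of Lemma 3.2(a), the relations (3.2)–(3.4) give

$$|Y_t|\le(\sqrt d\,e^{-B}+4T^{-6})E_t^-\le T^{-2}E^-_t .$$

The leader is at least as good as this particle, so $\phi(m_t)\le\phi(z_t)+\sqrt\chi\,T^{-2}E_t^-$.

Let $M_t$ be the maximum of $\phi(z_k)$, $E_k^-$ and the $\phi(m_i)$ with $k\le i<t$. By convexity of $\mathcal F$, we have $\phi(z_i)\le M_t$ for $k\le i\le t$. Hence $|u_i|\le3M_t$ for $k\le i<t$, and $E_t^-\le3M_t$. It follows that $M_{t+1}\le(1+3\sqrt\chi\,T^{-2})M_t$, and iterating gives the claim. ∎

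We next introduce a slowly varying envelope of the activity,

$$E_k=\max\Big\{e^{-6B},\ e^{2B-\gamma k},\ \max_{0\le i\le T}e^{-\gamma|i-k|}\sqrt{a_i}\Big\}.\tag{3.5}$$

The definition and Lemma 3.3 with $k=0$ give, for $i,k\le T$,

$$e^{-6B}\le E_k\le e^{3B},\qquad|g_k|\le e^{3B},\qquad\sqrt{a_i}\le E_i\le e^{\gamma|i-k|}E_k.\tag{3.6}$$

Consider a pair with $r\le T/2$. Parts 2 and 3 of a carrier contribute $\Pi_{r,t}v_{s,r}$ to (3.3), where

$$v_{s,r}=\delta_{s,r}+\zeta_r,\qquad\zeta_r=\sum_{i=0}^{\ell-1}(1-Jh)^{-i-1}\delta_{r+iJ,\,r+(i+1)J}.$$

This is the direction that the carrier stores. We normalize it by $w_{s,r}=|v_{s,r}|+T^{-2}E_r$. Then

$$\delta_{s,r}=v_{s,r}-v_{r,r},\qquad|\zeta_r|\le C\sum_{i<J\ell}\varrho^i|u_{r+i}|,\qquad\max\{|\delta_{s,r}|,w_{s,r}\}\le TE_r.\tag{3.7}$$

Let $\mathcal K_k$ be the convex hull of the ball of radius $e^{-4B}$ about the origin and the vectors $\pm v_{s,r}/w_{s,r}$ with $r\le k$. These symmetric convex bodies increase with $k$ and lie in the unit ball.

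**Proposition 3.1.** *On $\Omega_1$, for $2W\le t\le T/2$,*

$$\mathcal F(z_t)-\mathcal F(z_{t+1})\ge c\,a_t-CT^{-4}E_t^2,\tag{3.8}$$

$$|g_t\cdot v|^2\le C\big(a_t+T^{-4}E_t^2\big)\qquad\text{for all }v\in\mathcal K_{t-2W}.\tag{3.9}$$

*Proof.* **Step 1: quiet endings.** For $i<t$,

$$|g_t\cdot u_i|\le a_i+\chi|z_t-z_i|\,|u_i|\le(1+\chi T)e^{2\gamma(t-i)}E_t^2 .$$

Hence $|g_t\cdot\delta_{s,r}|\le T^2e^{2\gamma(t-r)}E_t^2$ for every pair with $r\le t$. Suppose that a word of duration $t$ ends with a quiet word, and let $Z$ be the contribution of the flights of the latter to (3.3). By (3.4) and (3.7),

$$|Z|\le T^{-2}E_t,\qquad|g_t\cdot Z|\le T^{-4}E_t^2.\tag{3.10}$$

**Step 2: proof of (3.8).** The particle of Lemma 3.2(a) has $Y_t=\Pi_{0,t}Y_0+Z$ with $|\Pi_{0,t}|\le e^{-80B}$. Comparing it with the leader and using (3.6) and (3.10), we find

$$\Delta:=\mathcal F(z_t)-\mathcal F(m_t)\ge-CT^{-4}E_t^2 .$$

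Strong convexity gives $\mathcal F(z_t)-\mathcal F(z_{t+1})\ge h\Delta+\frac12h(1-h)|u_t|^2$. Smoothness gives $|g_t\cdot u_t|\le|\Delta|+\frac\chi2|u_t|^2$. Together these prove (3.8).

**Step 3: choice of a direction.** Write $g=g_t$ and assume $g\neq0$. For pairs with $r\le t$, define

$$\psi_{s,r}=\frac{|g\cdot v_{s,r}|}{w_{s,r}}\quad\text{if }r>0,\qquad\psi_{0,0}=\frac{|g\cdot v_{0,0}|+|g|/2}{w_{0,0}} .$$

All these numbers are at most $|g|$, and $\psi_{0,0}\ge e^{-4B}|g|$. Choose $(s,r)$ maximizing $\psi_{s,r}e^{-\gamma(r-t+2W)_+}$, and put $\psi=\psi_{s,r}$ and $w=w_{s,r}$. Comparison with the pair $(0,0)$ gives $\gamma(r-t+2W)\le4B$, so $r\le t-W$. Maximality also gives

$$\max_{v\in\mathcal K_{t-2W}}|g\cdot v|\le\psi,\qquad\psi_{s',r'}\le e^{\gamma|r'-r|}\psi .$$

By (3.6) and (3.7), every pair with $r'\le t$ therefore satisfies

$$|\delta_{s',r'}|\le T^3e^{\gamma|r'-r|}w,\qquad|g\cdot\delta_{s',r'}|\le2T^3e^{2\gamma|r'-r|}\psi w.\tag{3.11}$$

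**Step 4: the line search.** It remains to bound $\psi$, and we may assume $\psi\ge T^{-2}E_t$. Then $|\log(\psi/w)|\le10B$. Choose $\eta\in\{-1,1\}$ with $\eta\,g\cdot v_{s,r}\ge0$, and let $\omega$ be a sign vector of $\eta Sg$. Lemma 3.2(b) provides a particle following a carrier for $(s,r,t)$ with

$$\Pi_{r,t}=-\eta\,\frac{x\psi}{w},\qquad\frac{e^{-2D-1}}{36\chi}\le x\le\frac1{36\chi},\qquad\eta\,g\cdot\Pi_{0,r}Y_0\ge\tfrac12|\Pi_{0,r}|\,|g| .$$

Every flight $(s',r')$ of length at least two in parts 1 and 4 satisfies

$$|\Pi_{r',t}|\le T^{-6}e^{-2\gamma|r'-r|}\,|\Pi_{r,t}| .$$

In part 1 this follows from (3.4) and $|\Pi_{s,r}|\le L$. In part 4 it follows from the rising property and the factor $(Jh-1)^\ell\ge2T^7$ supplied by part 3.

By (3.11), parts 1 and 4 thus contribute $\Pi_{r,t}Z'$ to (3.3), with $|Z'|\le w$ and $|g\cdot Z'|\le\psi w/2$. Also $|\Pi_{0,r}Y_0|\le Le^{-2\gamma s}\sqrt d\,e^B\le T^{-2}E_r\le w$. Hence

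$$Y_t=\Pi_{r,t}\hat v+Z,\qquad\hat v=\Pi_{0,r}Y_0+v_{s,r}+Z',\qquad|\hat v|\le3w,\qquad\eta\,g\cdot\hat v\ge\psi w/2 .$$

When $r=0$, the last inequality uses $\Pi_{0,0}=1$ to account for the extra term in $\psi_{0,0}$. Comparing this particle with the leader and using (3.1) and (3.10), we obtain

$$-a_t\le\mathcal F(z_t+Y_t)-\mathcal F(z_t)\le-\tfrac12x\psi^2+9\chi x^2\psi^2+2\chi T^{-4}E_t^2 .$$

Since $9\chi x\le1/4$ and $x\ge c$, this proves (3.9). ∎

## 4 Convergence to the minimum

We now show that the swarm keeps acquiring new directions for as long as it is active. Call $k$ a *peak* if $a_k=E_k^2$. Call an interval $[k_0,k_0+6W]\subset[0,T/2]$ *stagnant* if $\mathcal K_{k_0+6W}\subset2\mathcal K_{k_0}$.

**Proposition 4.1.** *There is an event $\Omega_2$ of probability at least $1-e^{-B}/2$ such that, on $\Omega_1\cap\Omega_2$, no stagnant interval $[k_0,k_0+6W]$ has a peak in $[k_0+3W,k_0+5W]$.*

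The idea is that, without new directions, the activity cannot increase much. The swarm could still drift steadily along a valley. But then a former leader, which stopped when it jumped, overtakes the swarm on its next flight and makes more progress than is permitted.

### 4.1 Estimates on a stagnant interval

**Lemma 4.1.** *There is $C_1=C_1(h,\chi)\ge1$ with the following property. On $\Omega_1$, let $[k_0,k_0+6W]$ be stagnant, let $k\in[k_0+3W,k_0+5W]$ be a peak, and set $\mathcal I=[k-\sqrt T,k]$. Then, for $s,t\in\mathcal I$ and $1\le j\le L/2$,*

$$T^{-3}a_k\le a_s\le e^2a_k,\tag{4.1}$$

$$\mathcal F(z_s)-\mathcal F(z_{s+1})\ge a_s/C_1,\tag{4.2}$$

$$\sum_{i=0}^{j-1}a_{s+i}+|z_{s+j}-z_s|^2\le C_1j\,a_s,\tag{4.3}$$

$$|g_t\cdot\delta_{s,s+j}|\le C_1j\sqrt{a_sa_t}.\tag{4.4}$$

*Proof.* All times used below lie within $\sqrt T$ of $k$, where $a_i\le E_i^2\le e^2a_k$. By stagnation, the normalized directions at these times belong to $2\mathcal K_{k_0}\subset2\mathcal K_{t-2W}$. Thus (3.7) and (3.9) give, for every pair $(s,r)$ with $s\in\mathcal I$,

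$$|g_t\cdot\delta_{s,r}|\le C\big(a_t+T^{-4}a_k\big)^{1/2}\big(|\delta_{s,r}|+|\zeta_r|+T^{-2}\sqrt{a_k}\big).\tag{4.5}$$

Strong convexity gives $\mathcal F(z_s)-\mathcal F(z_r)+\frac12|z_r-z_s|^2\le-g_s\cdot(z_r-z_s)$. Combining this with (3.2) and (3.8), we get for all $s<r\le k+L$

$$\sum_{i=s}^{r-1}a_i+|z_r-z_s|^2\le C\Big((r-s)\big(a_s+T^{-4}a_k\big)+|g_s\cdot\delta_{s,r}|\Big).\tag{4.6}$$

Suppose that $a_s<T^{-3}a_k$. Since $\delta_{i,i+2}=h(u_i-u_{i+1})$, the vector $\delta_{s,k+1}$ is a sum of at most $T$ vectors $\delta_{i,i+2}$ with $i\in\mathcal I$. By (4.5) and (3.7), each satisfies $|g_s\cdot\delta_{i,i+2}|\le CT^{-3/2}a_k$. Then (4.6) with $r=k+1$ yields $a_k\le CT^{-1/2}a_k$, which is impossible because $a_k=E_k^2>0$. This proves (4.1), and (4.2) follows from (3.8).

Let $x_j$ be the left side of (4.3) divided by $a_s$. By (4.1), $1\le x_j\le T^5$ for $1\le j\le L+J\ell$. We have $|u_{s+i}|^2\le x_{i+1}a_s$ and $|\delta_{s,s+j}|\le(j+\sqrt{x_j})\sqrt{a_s}$. Hence (4.5), (4.6) and (3.7) give, for $j\le L$,

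$$|g_t\cdot\delta_{s,s+j}|\le CG_j\sqrt{a_sa_t},\qquad x_j\le CG_j,\qquad G_j:=j+\sum_{i=0}^{J\ell}\varrho^i\sqrt{x_{j+i}} .$$

Fix $j\le L/2$, and let $y$ be the maximum of $\varrho^{j'-j}x_{j'}$ over $j\le j'\le L+J\ell$. The terms with $j'>L$ are at most one, so the maximum is attained at some $j'\le L$. For all $j\le j'\le L$ we have

$$G_{j'}\le j'+C\sqrt y\,\varrho^{-(j'-j)/2}.$$

At the maximizer this gives $y\le C(j+\sqrt y)$, so $y\le Cj$. Taking $j'=j$ then gives $G_j\le Cj$, which proves (4.3) and (4.4). ∎

### 4.2 Extrapolation by former leaders

**Lemma 4.2.** *There are positive integers $n<L_1$, depending only on $h,d,\chi$, with the following property. In the setting of Lemma 4.1, suppose that $[s,s+L_1]\subset\mathcal I$ and that $a_i\ge a_s/(8C_1)$ on this interval. Then some $t\in(s,s+L_1-n]$ satisfies*

$$\mathcal F\big(m_s+nh(m_t-m_s)\big)<\mathcal F(z_s)-C_1(t-s+n+1)\,a_s.\tag{4.7}$$

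*Proof.* Choose $n$ with $x:=nh\ge64C_1^3$, and set $\tau=1/(2\chi x^2)$. Let $Q$ be a large integer depending on $h,d,\chi$, and put $L_1=2Q^{d+1}+n$.

By (4.3), for each $i=1,\dots,d+1$ there is $j_i\in[Q^i,2Q^i)$ with $a_{s+j_i}\le2C_1a_s$. Put $c_i=z_{s+j_i}-z_s$ and $y_i=g_{s+j_i}-g_s$. Then

$$|c_i|^2\le C_1j_ia_s,\qquad|y_i|\le\chi|c_i|,\qquad y_i\cdot c_i\ge|c_i|^2 .$$

Since $c_i/j_i=hu_s-\delta_{s,s+j_i}/j_i$, estimate (4.4) gives $|y_l\cdot(c_i/j_i-c_l/j_l)|\le Ca_s$. As $|y_l\cdot c_l|\le Cj_la_s$, it follows that $|y_l\cdot c_i|\le Cj_ia_s$.

Consider the $(d+1)\times(d+1)$ matrix

$$\Gamma_{li}=\frac{y_l\cdot c_i}{a_s\sqrt{j_lj_i}} .$$

Its entries are bounded by $\chi C_1$, and those with $i<l$ by $CQ^{-1/2}$. Its rank is at most $d$, so its determinant vanishes. Every term of the determinant other than the diagonal one contains an entry with $i<l$. Thus $\prod_i\Gamma_{ii}\le(d+1)!\,C^{d+1}Q^{-1/2}$, and some $\Gamma_{ii}$ is at most $\tau$ if $Q$ is large.

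For this index, put $j=j_i\ge Q$ and $t=s+j$, so that $|z_t-z_s|^2\le\tau ja_s$. Using (3.1) and (4.2), we get for large $Q$

$$|m_t-m_s|^2\le3(\tau j+1+2C_1)a_s\le4\tau ja_s,$$

$$\mathcal F(m_t)-\mathcal F(m_s)\le-\frac{ja_s}{8C_1^2}+\chi(1+2C_1)a_s\le-\frac{ja_s}{16C_1^2}.$$

Since $\mathcal F-\frac\chi2|\cdot|^2$ is concave and $x\ge1$,

$$
\begin{aligned}
\mathcal F\big(m_s+x(m_t-m_s)\big)&\le\mathcal F(m_s)+x\big(\mathcal F(m_t)-\mathcal F(m_s)\big)+\tfrac\chi2x^2|m_t-m_s|^2\\
&\le\mathcal F(z_s)+(\chi-4C_1j+j)\,a_s .
\end{aligned}
$$

This implies (4.7) once $2Q>n+1+\chi$. ∎

*Proof of Proposition 4.1.* We define $\Omega_2$ using only adapted quantities and the deterministic constants $C_1,n,L_1$. Let $\mathcal G_k$ be generated by the initial positions and the $\beta^i_j$ with $j<k$.

Call a time $s$ a *miss* if (4.7) holds for some $t\in(s,s+L_1-n]$ and, for the first such $t$,

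$$\mathcal F(m_{t+n})>\mathcal F\big(m_s+nh(m_t-m_s)\big).$$

This event belongs to $\mathcal G_{s+L_1}$.

Consider the particle that leads at time $s$. Prescribe that, during the steps $s,\dots,s+L_1-1$, it jumps at $s$, at the first $t$ as above if there is one, and at no other step. Each prescribed value of $\beta_k$ is $\mathcal G_k$-measurable. The particle therefore complies with conditional probability at least $\min\{p,1-p\}^{L_1}\ge p_0$, where $p_0=p_0(h,d,\chi)>0$.

If it complies, its jump at $s$ gives it zero velocity, so it rests at $m_s$. If $t$ exists, the particle is then at $m_s+nh(m_t-m_s)$ at time $t+n$. In either case $s$ is not a miss. Hence

$$\mathbb P(s\text{ is a miss}\mid\mathcal G_s)\le1-p_0 .$$

Choose $M$ with $(1-p_0)^M\le0.01$, and set $L_0=2(M+1)L_1$. Divide time into blocks $\mathcal I_b=[bL_0,(b+1)L_0)$, and let $\mu_b=\min_{i\in\mathcal I_b}a_i$. For $b\ge1$, a *candidate* of block $b$ is a time $s$ with $s,s+L_1\in\mathcal I_b$ and $a_s\le4C_1\mu_{b-1}$. Let $s_1$ be the first candidate, and $s_{i+1}$ the first candidate not before $s_i+L_1$. The block is *bad* if $s_1,\dots,s_M$ exist and are all misses, and *good* otherwise.

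The $s_i$ are stopping times, and whether a block is bad is known at its end. Given the past, a block is therefore bad with probability at most $0.01$. Let $K=\lceil5\log T\rceil$. Given the past, $K$ consecutive blocks are all good with probability at least $0.99^K\ge T^{-1/10}$.

Let $\Omega_2$ be the event that every interval $[k-\sqrt T,k]\subset[0,T]$ contains $K+1$ consecutive blocks of which the last $K$ are good. Each such interval contains at least $T^{2/5}$ disjoint groups of $K+1$ consecutive blocks. Thus

$$\mathbb P(\Omega_2^c)\le T\exp(-T^{3/10})\le e^{-B}/2 .$$

Now work on $\Omega_1\cap\Omega_2$, and suppose that a peak $k$ as in Lemma 4.1 exists. We claim that if $\mathcal I_{b-1},\mathcal I_b\subset\mathcal I$ and $\mu_b\ge\mu_{b-1}/2$, then block $b$ is bad.

Apply (4.3) with $j=2L_0$ at a time where $\mu_{b-1}$ is attained. This gives $\sum_{i\in\mathcal I_b}a_i\le2C_1L_0\mu_{b-1}$. The block therefore has at least $L_0/2-L_1=ML_1$ candidates, so $s_1,\dots,s_M$ exist. Each candidate $s$ satisfies the hypothesis of Lemma 4.2, because $\mu_b\ge\mu_{b-1}/2\ge a_s/(8C_1)$. So a time $t$ satisfying (4.7) exists. For the first one, (3.1) and (4.3) give

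$$\mathcal F(m_{t+n})\ge\mathcal F(z_s)-\sum_{i=s}^{t+n}a_i\ge\mathcal F(z_s)-C_1(t-s+n+1)a_s .$$

Hence $s$ is a miss, and the claim follows.

Along the $K$ good blocks provided by $\Omega_2$, the minimum $\mu_b$ is thus at least halved each time. Some $s\in\mathcal I$ then has $a_s\le2^{-K}e^2a_k<T^{-3}a_k$, contradicting (4.1). ∎

### 4.3 Proof of Theorem 2.1

We work on $\Omega_1\cap\Omega_2$, which has probability at least $1-e^{-B}$.

Let $\mathcal K\subset\mathcal K'$ be symmetric convex bodies, and suppose that $v\in\mathcal K'\setminus2\mathcal K$. Then $\frac34v+\frac14\mathcal K$ lies in $\mathcal K'$ and is disjoint from $\mathcal K$, so

$$\operatorname{vol}\mathcal K'\ge(1+4^{-d})\operatorname{vol}\mathcal K .$$

All the $\mathcal K_k$ lie between the balls of radii $e^{-4B}$ and $1$. Hence at most $4dB/\log(1+4^{-d})$ of the intervals $[6iW,6(i+1)W]\subset[0,T/2]$ fail to be stagnant. There are at least $cB^{3/2}$ such intervals, so one of them, say $[k_0,k_0+6W]$, is stagnant.

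Let $k=k_0+4W$. Suppose that the maximum in (3.5) is attained by a term $e^{-\gamma|i-k|}\sqrt{a_i}$. Then (3.6) shows that $i$ is a peak, so $|i-k|>W$ by Proposition 4.1. This gives $E_k\le e^{-17B}$, which is impossible. Also $e^{2B-\gamma k}<e^{-6B}$. Therefore $E_k=e^{-6B}$.

Applying (3.9) to the ball contained in $\mathcal K_{k-2W}$ yields $e^{-4B}|g_k|\le CE_k$. Thus $\phi(z_k)\le|g_k|\le Ce^{-2B}$. Since $E_k^-\le E_k$, Lemma 3.3 gives

$$|m_T|\le\sqrt2\,\phi(m_T)\le Ce^{-2B}\le e^{-B}.\qquad∎$$

### 4.4 Proof of Corollary 2.1

Consider the system with $\alpha=\infty$, and fix one of the finitely many choices of jumps and leaders up to step $T$. Each position is then a fixed affine combination of the initial positions. Two distinct coefficient vectors are linearly independent, because both sum to one, so the corresponding combinations have a joint density.

The level sets of $\mathcal F$ are null. Almost surely, therefore, all best particles at any step $k\le T$ occupy the same position. Use the same initial data and jumps for every $\alpha$. By induction on $k$, positions, velocities and consensus points converge almost surely, as $\alpha\to\infty$, to those of the system with $\alpha=\infty$. The claim follows from Theorem 2.1. ∎

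## 5 Comparison with the noisy dynamics and with CBO

We return to (2.1) with $\sigma>0$, and allow any $h>0$ and $p\in(0,1]$. For $p=1$, this is the anisotropic CBO scheme of [3] with diffusion coefficient $\sigma\sqrt{\Delta t}$. We consider a swarm that starts inside a diagonal valley:

$$\mathcal F(x)=\kappa(x_1-x_2)^2+(x_1+x_2)^2,\qquad x_0=(1,1),\qquad R=\kappa^{-1/2},\qquad\kappa\ge100.\tag{5.1}$$

All initial values are at most $9$. For large $\kappa$, Theorem 2.1 applies with $\varepsilon=1/\kappa$ and $B=\lceil\log\kappa\rceil$. The critical noise-free swarm therefore reaches $\mathcal F\le2/\kappa$ with $(\log\kappa)^{O(1)}$ evaluations and probability at least $1-1/\kappa$.

**Theorem 5.1.** *Consider (2.1) on the problem (5.1), with $\alpha=\infty$, $\sigma>0$, and noise with independent standard Gaussian or Cauchy components. There is $C=C(h,\sigma\Delta t)$ such that, for all $N,T\ge1$,*

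$$\mathbb P\Big(\min_{k\le T}\mathcal F(m_k)\le1\ \text{ and }\ \max_{k\le T}\mathcal F(m_k)\le\sqrt\kappa\Big)\le CNT^2\kappa^{-1/4}.$$

*For $p=1$ the second condition always holds. Hence CBO needs $NT\ge(2C)^{-1/2}\kappa^{1/8}$ to reach $\mathcal F\le1$ with probability $1/2$.*

*Proof.* We may assume $6T\kappa^{-1/4}\le1/2$. If particle $i$ has jumped before time $t$, let $s<t$ be its last jump and set

$$\Delta^i_t=X^i_t-m_s=\big(1-(t-s)(h+\sigma\Delta t\,\xi^i_s)\big)\odot(X^i_s-m_s).$$

Each $m_t$ is either an initial position or of the form $m_s+\Delta_t^i$. It is thus joined to an initial position by a chain of at most $T$ such differences between consensus points.

Initial positions have first coordinate at least $0.9$, while points with $\mathcal F\le1$ have first coordinate at most $0.55$. Points with $\mathcal F\le\sqrt\kappa$ satisfy $|x_1-x_2|\le\kappa^{-1/4}$. On the event in question, some $\Delta=\Delta_t^i$ therefore has $|\Delta_1|\ge1/(3T)$ and $|\Delta_1-\Delta_2|\le2\kappa^{-1/4}$. Consequently,

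$$|\Delta_2/\Delta_1-1|\le6T\kappa^{-1/4}.\tag{5.2}$$

Fix $i$ and $t$. Condition on all jump times, on the state at time $s$ and on the first component of $\xi^i_s$. Then $\Delta_1$ is fixed, and $\Delta_2$ is a fixed multiple of $\xi^i_{s,2}+b$ with $|b|\le(1+h)/(\sigma\Delta t)$. For both noise laws, $\log|\xi^i_{s,2}+b|$ has a density bounded uniformly in such $b$. So (5.2) has probability at most $CT\kappa^{-1/4}$, and a union bound over $i$ and $t$ gives the estimate.

If $p=1$, the leader never moves, so $\mathcal F(m_k)\le\mathcal F(m_0)\le9\le\sqrt\kappa$. ∎

## 6 Concluding remarks

The random holding times in the algorithm of [7] provide a form of adaptation that coordinate-wise noise does not. At one problem-independent frequency, the positions of the particles store past search directions, and the cost of ill-conditioning becomes polylogarithmic. On the problem (5.1), this is an exponential improvement over anisotropic CBO.

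The result is asymptotic. We have not optimized the exponents, and our bound on $B_0$ grows extremely fast with $d$ and $\chi$. The estimates therefore do not compete with those for methods that learn a matrix explicitly [12, 13]. Corollary 2.1 gives no quantitative bound on $\alpha$, and multimodal objectives are not covered. We also exclude $1/h\in\mathbb N$, including the value $h=0.1$ used in the experiments of [7], because a flight of length $1/h$ erases the stored direction.

Three questions remain open: whether the cost is polynomial in $d$, whether a fixed subcritical frequency suffices, and whether the condition on the best value in Theorem 5.1 can be removed for $p<1$.
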